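\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{dff}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prp}{Proposition}
\DeclareMathOperator{\Ant}{Ant}
\DeclareMathOperator{\Un}{Un}
\DeclareMathOperator{\New}{New}
\newcommand{\C}{\mathcal{C}}
\newcommand{\pag}{\mathcal{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\hull}[1]{\mathrm{hull}(#1)}
\newcommand{\sto}{\mathrel{*\!\!\to}}
\newcommand{\bi}{\leftrightarrow}

\title{A Near-Optimal Iterative Step for Anytime Causal Discovery\\
with an Independence Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Anytime causal discovery refines a partial ancestral graph on $n$ variables in iterations, where iteration $r$ uses conditional independence (CI) tests of order $r$, that is, with $r$ conditioning variables. We determine which tests an iteration needs, assuming the causal Markov and faithfulness conditions and a perfect CI oracle. No sparsity is assumed. With arbitrary latent confounding and no selection bias, the answer is exact. Among the order-$r$ tests on the edges of the current graph there are pairwise disjoint classes, such that a set of these tests can confirm the graph if and only if it meets every class. Class membership is decidable in polynomial time. This gives an iterative step that runs in time $n^{r+O(1)}$. When the iteration removes no edge, no correct step that tests only adjacent pairs runs fewer order-$r$ tests. On every input graph, its number of tests is at most $O(n^3)$ times the worst-case optimum for that graph among algorithms limited to order $r$, plus $O(n^4)$. With selection bias we obtain the factor $O(n^4)$, in exponential time. We also prove three limits. Deciding whether an iteration needs any test is NP-complete. No deterministic anytime algorithm is within a polynomial factor of every other on every model. With selection bias, recognizing the needed tests is NP-hard.
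\end{abstract}

\section{Introduction}

Observational data can reveal causal relations even when common causes go unmeasured and the sample is selected. Under the causal Markov and faithfulness assumptions, what the conditional independence (CI) relations reveal is summarized by a partial ancestral graph (PAG), which the FCI algorithm recovers \citep{spirtes2000,zhang2008}. The price is a large number of CI tests, many of them with large conditioning sets. Anytime algorithms therefore proceed by the \emph{order} of a test, the size of its conditioning set. Their target after iteration $r$ is the $r$-representing PAG, which encodes the answers to all tests of order at most $r$ \citep{spirtes2001}.

\citet{rohekar2020,rohekar2021} built the ICD algorithm around a single step from the $(r-1)$-representing PAG to the $r$-representing one. The step uses the current graph and its orientations to discard conditioning sets, and it saves many tests in experiments. This raises the question of how far such pruning can go. Given everything that the earlier iterations have established, which tests does the next iteration need?

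In this paper we answer this question for a perfect CI oracle. Without selection bias, we show that the tests that matter fall into disjoint classes, which we call atoms, and we recognize them in polynomial time (Theorem~\ref{thm:criterion}). One test from each atom confirms the current graph, and no smaller set of tests on its edges does. The resulting step is within a polynomial factor of the best order-$r$ step \emph{for each input PAG}. In an iteration that removes no edge, it is exactly optimal among steps that test only adjacent pairs (Theorem~\ref{thm:opt}). A polynomial-factor guarantee also holds with selection bias, at an exponential cost in computation. Section~\ref{sec:eval} gives an exponential separation from ICD and shows why several stronger guarantees are out of reach.

\section{Related Work}

The search space for separating sets has been narrowed several times. FCI uses subsets of Possible-D-Sep \citep{spirtes2000}, and \citet{colombo2012} keep only nodes on paths between the tested pair. ICD bounds the distance of a conditioning set by its size, and FCIT builds conditioning sets by blocking paths \citep{ramsey2025}. None of these rules is accompanied by a matching lower bound. FCI+ needs polynomially many tests at bounded degree \citep{claassen2013}, and \citet{akbari2021} give worst-case upper and lower bounds. For DAGs whose essential graph has largest undirected clique $s$, \citet{franquesa2026} show that $n^{O(s)}$ tests suffice and, following \citet{zhang2024}, that $2^{\Omega(s)}$ are needed. These bounds allow conditioning sets of any size. \citet{wienobst2020} and \citet{kocaoglu2023} study what low-order tests identify under causal sufficiency, and \citet{faller2025} study redundancy among tests. We know of no earlier characterization of the tests that an iteration needs on a given PAG.

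Several ingredients come from earlier work. The closure in Lemma~\ref{lem:closure} adapts constructions of \citet{spirtes2001} and \citet{kocaoglu2023}; \citet{lee2025} treat families of conditioning sets. Our elimination of nodes resembles those of \citet{dor1992} and \citet{akbari2021}, and the term prefix is from \citet{shiragur2024}. Confirming a hypothesis by hitting its alternatives, and learning by repeated confirmation, are standard in query learning \citep{goldman1995,hegedus1995}. That theory already implies that some strategy is within a polynomial factor of the optimum. However, it searches through $2^{\Theta(n^2)}$ models and does not identify the tests.

\section{Anytime Discovery with Only the Needed Tests}

After fixing notation, we state the criterion and the algorithm, prove them correct, and then compare the number of tests with the optimum.

\subsection{Preliminaries}

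Graphs are on the $n$ observed variables and have at most one edge per pair, which is directed, bidirected or undirected. We write $u\sto v$ for an edge with an arrowhead at $v$, and $K[S]$ for an induced subgraph. Nodes joined by a bidirected edge are \emph{spouses}. A node $u$ is \emph{anterior} to $v$ if $u=v$, or if each edge of some path from $u$ to $v$ has a tail at its end nearer to $u$. The nodes anterior to a set $X$ form $\Ant(X)$, and $X$ is \emph{anterior} if $\Ant(X)=X$. The endpoints of the undirected edges of $K$ form $\Un(K)$.

A graph is \emph{ancestral} if $u\sto v$ implies $v\notin\Ant(u)$, and no node of $\Un$ carries an arrowhead. Then $\Un$ is anterior, and distinct nodes that are anterior to each other lie in $\Un$. A maximal ancestral graph (MAG) is an ancestral graph in which each nonadjacent pair has an m-separating set, or \emph{separator}. The test $(x,y\mid Z)$ \emph{holds} if $Z$ separates $x$ from $y$, and \emph{fails} otherwise. Two MAGs are \emph{equivalent} if the same tests hold in both. An edge mark is \emph{fixed} if all equivalent MAGs share it. The PAG shows the fixed marks and has circles elsewhere.

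A \emph{collider path} is a path whose interior nodes are all colliders. It is \emph{inducing} if each interior node is an ancestor of an endpoint. The \emph{augmented graph} joins all pairs that are connected by a collider path. A path $\langle x,q_1,\dots,q_m,w,y\rangle$ is \emph{discriminating for $w$} if $x,y$ are nonadjacent and each $q_i$ is a collider on it and a parent of $y$. We allow $m=0$, which is an unshielded triple, and call the path \emph{proper} if $m\ge1$.

We use five known facts. The first three are from \citet{richardson2002}.

\begin{description}
\item[F1.] Call an $x$--$y$ path \emph{$Z$-open} if it lies in $A=\Ant(\{x,y\}\cup Z)$ and has no tail at a node of $Z$. Then $Z$ separates $x$ from $y$ in an ancestral graph $K$ if and only if there is no such path. Equivalently, $Z$ is an $x$--$y$ vertex cut in the augmented graph of $K[A]$.

Consequently, separations pass to subgraphs, and separations inside an anterior set can be read from its induced subgraph. A separator $Z$ can be shrunk to $Z\cap\Ant(x,y)$, and a minimum separator is found by maximum flow \citep[see also][]{zander2019}.

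\item[F2.] An ancestral graph is maximal if and only if no inducing path joins nonadjacent nodes. In that case $\Ant(x,y)\setminus\{x,y\}$ separates each nonadjacent pair $x,y$. Every MAG arises from a DAG with latent and selection variables. Selection variables are needed only for undirected edges.

\item[F3.] Suppose that every nonadjacent pair in $S$ is separated in a MAG $K$ by a subset of $S$. Then $K[S]$ is the marginal of $K$ on $S$, so the two agree on all tests within $S$.

\item[F4.] On a discriminating path in a MAG, each $q_i$ lies in every separator of $x,y$. The node $w$ lies in none of them if it is a collider, and in all of them otherwise. Two MAGs with the same skeleton are equivalent if and only if $w$ has the same collider status on every path that is discriminating for $w$ in both \citep{spirtes1996,ali2009}. Hence MAGs with the same skeleton and a common separator for each nonadjacent pair are equivalent.

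\item[F5.] From the skeleton of a MAG and one separator per nonadjacent pair, the FCI orientation rules give the PAG in polynomial time. From the PAG one obtains, in polynomial time, an equivalent MAG whose only undirected edges are those of the PAG. If $x\sto u$ is in the PAG and the edge $uv$ has a circle at $u$, then $x\sto v$ is in the PAG \citep[in particular Theorem~2 and Lemma~A.1]{zhang2008}.
\end{description}

We treat two settings together. \emph{With selection bias}, a \emph{model} is any MAG. \emph{Without selection bias}, a model is a MAG with no undirected edge. The oracle answers tests according to an unknown model $M$.

\begin{dff}[Closure]
Let $\C$ be a nonempty family of node sets that is closed under subsets. The closure $K_\C$ of a MAG $K$ joins $u$ and $v$ unless a set in $\C$ separates them in $K$. The edge has a tail at $u$ exactly when $u\in\Ant_K(v)$.
\end{dff}

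Lemma~\ref{lem:closure} shows that $K_\C$ is a MAG. When $\C$ consists of the sets of size at most $r$, the PAG of $M_\C$ is the \emph{$r$-representing PAG}.

\begin{dff}[State]
A state of iteration $r\ge1$ consists of:
\begin{enumerate}
\item a family $\C$, made of all sets of size less than $r$ and at most $n^2$ sets of size $r$;
\item the skeleton $G$ of $M_\C$, with a stored separator from $\C$ for each nonadjacent pair.
\end{enumerate}
The PAG of $M_\C$ is denoted $\pag$, and the MAGs equivalent to $M_\C$ are its \emph{members}. A model is \emph{consistent} if it agrees with $M$ on every test whose conditioning set is in $\C$.
\end{dff}

The edges of $G$ that a model lacks are its \emph{missing edges}.

\begin{dff}[Atom]
An \emph{edge test} is a test $(a,b\mid Z)$ with $ab\in G$ and $|Z|=r$. For a consistent model $K$, let $\New(K)$ be the set of edge tests that hold in $K$. An \emph{atom} is an inclusion-minimal nonempty set of the form $\New(K)$.
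\end{dff}

The graph $\pag$ is $r$-representing exactly when $\New(M)=\emptyset$. A set of edge tests \emph{confirms} $\pag$ if $\New(K)=\emptyset$ for every consistent $K$ in which all of these tests fail. Equivalently, the set meets every atom.

\subsection{Proposed Algorithm}

Atoms are defined through exponentially many models. We find them from $\pag$ alone, by first locating the smallest part of the graph on which a test depends.

\begin{dff}[Hull]
A node $v\in W$ is \emph{free in $W$} if it has no fixed tail on an edge to $W$ and is not the middle node of an unshielded noncollider inside $W$. A \emph{prefix} is a set obtained from the full node set by repeatedly deleting a node that is free in the remaining set. The set $\hull{X}$ is obtained by deleting free nodes outside $X$ until none is left. The hull of a test $(a,b\mid Z)$ is $\hull{Z\cup\{a,b\}}$.
\end{dff}

Let $\tau=(a,b\mid Z)$ be an edge test with hull $S$. It is \emph{regular} if $a$ or $b$ is free in $S$. We then name the endpoints so that $b$ is free, and define a set of edges $F(\tau)$.
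\begin{itemize}
\item If $a$ is also free in $S$, then $F(\tau)=\{ab\}$.
\item Otherwise, let $\Gamma$ be the augmented graph of $H[S\setminus\{b\}]$ for any member $H$. Let $T$ be the set of $G$-neighbours of $b$ in the component of $a$ in $\Gamma-Z$, and put $F(\tau)=\{tb:t\in T\}$. Let $\Gamma^+$ be $\Gamma$ together with the node $b$, joined to its $G$-neighbours in $S\setminus T$.
\end{itemize}

Write $K(F,Z)$ for a model with skeleton $G-F$ in which the stored separators hold and $Z$ separates every pair in $F$. By F4 it is unique up to equivalence. To find it, or to learn that it does not exist, apply F5 and verify the result. Put $K(\tau)=K(F(\tau),Z)$. A regular test \emph{passes} if:
\begin{description}
\item[C1.] $K(\tau)$ exists and is consistent;
\item[C2.] when $|F(\tau)|>1$, we have $\hull{Z\cup\{t,b\}}=S$ for every $t\in T$;
\item[C3.] when $|F(\tau)|>1$, for every $t\in T$ and every minimum $t$--$b$ vertex cut $Z'$ of $\Gamma^+$, all of $T$ lies in the component of $t$ in $\Gamma^+-Z'$.
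\end{description}

Sets $F(\tau)$ with several edges are unavoidable. Let $M$ be $a_1\to z\leftarrow a_2$, $z\to b$, where each $a_i$ has two private parents. Take $r=1$ and $\C=\{\emptyset,\{a_1\},\{a_2\}\}$. Then $\pag$ contains $a_1\to b\leftarrow a_2$, and no consistent model separates just one of these two pairs by $\{z\}$. The tests $(a_1,b\mid z)$ and $(a_2,b\mid z)$ form one atom.

Algorithm~\ref{alg} is the iterative step. It is preceded by iteration $0$, which tests all pairs marginally. Its routine \textsc{Select} runs no CI tests.
\begin{itemize}
\item \emph{Without selection bias}, \textsc{Select} groups the passing tests by the PAG of $K(\tau)$ and returns one test from each group.
\item \emph{With selection bias}, it lists the consistent models $K(\tau)$ of regular tests. For each nonregular test $(a,b\mid Z)$ with hull $S$, and each $X\subseteq S\setminus Z$ that contains $a$ but not $b$, let $F_X$ be the edges between $X$ and $S\setminus(X\cup Z)$. It also lists $K(F_X,Z)$ whenever this is a consistent model. It returns a greedy hitting set of the sets $\New(K)$ of the listed models.
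\end{itemize}

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{the $(r-1)$-representing PAG $\pag$, its separators, and a CI oracle}
\KwOut{the $r$-representing PAG and its separators}
$\C\leftarrow$ all sets of size less than $r$\;
\Repeat{no test in $\mathcal T$ held}{
  $\mathcal T\leftarrow\textsc{Select}$, and run the tests in $\mathcal T$\;
  \For{each $(a,b\mid Z)\in\mathcal T$ that held, if $ab$ is still in $G$}{
    test, given $Z$, every edge of $G$ that is disjoint from $Z$\label{ln:sweep}\;
    delete the separated edges, store $Z$ for them, and add $Z$ to $\C$\label{ln:add}\;
  }
  recompute $\pag$ from $G$ and the stored separators\;
}
\caption{Iteration $r$}
\label{alg}
\end{algorithm}

\subsection{Correctness}

The first three lemmas are tools. Lemmas~\ref{lem:hull} and~\ref{lem:local} then show that a new independence can be explained by deleting edges inside its hull only, and Lemma~\ref{lem:shape} identifies those edges.

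\begin{lem}\label{lem:closure}
The closure $K_\C$ is a MAG that contains $K$ and has the same anterior relation and the same set $\Un$. It agrees with $K$ on every test whose conditioning set is in $\C$.

In a given state, a model $K$ is consistent if and only if the stored separators hold in $K$ and no set in $\C$ separates an edge of $G$ in $K$. In that case $K_\C$ is a member.
\end{lem}

\begin{proof}
Containment and the anterior relation are immediate. The ends of an undirected edge of $K_\C$ are anterior to each other, so they lie in $\Un(K)$. If $u\in\Un(K)$ is not anterior to $v$, then $\Ant(u)$ neither meets nor is adjacent to $\Ant(v)$, so $\emptyset$ separates $u$ from $v$. Thus $\Un(K)$ receives no arrowhead, and $K_\C$ is ancestral.

Let $Z\in\C$, and let $uv$ be an edge of a $Z$-open path in $K_\C$. The set $(Z\cap\Ant(u,v))\setminus\{u,v\}$ is in $\C$, so it does not separate $u$ from $v$ in $K$. Hence $K$ has a $u$--$v$ path in $\Ant(u,v)$ with no tail at $Z\setminus\{u,v\}$. If $u\in Z$, then $uv$ has an arrowhead at $u$. So $u\notin\Ant(v)\cup\Un(K)$, and $u$ has no tail toward any node of $\Ant(u,v)$. The same applies to $v$. Substituting these paths for the edges gives a $Z$-open path in $K$. The converse follows from containment, and maximality follows from the agreement just proved.

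Finally, the stated condition says that $K_\C$ has skeleton $G$ and satisfies the stored separators. By F4, it is then a member.
\end{proof}

Consistency can therefore be checked in polynomial time, by minimum cuts and by trying the stored sets. The lemma also gives a \emph{sandwich rule}: if $K$ is consistent and $K'$ is a MAG with $K\subseteq K'\subseteq K_\C$, then $K'$ is consistent and $\New(K')\subseteq\New(K)$.

\begin{lem}\label{lem:flip}
Let $H$ be a MAG with an edge $u\to v$ or $u\bi v$, where $u\notin\Un(H)$. Suppose that:
\begin{enumerate}
\item no directed path of two or more edges leads from $u$ to $v$;
\item every parent of $u$ is a parent of $v$, and every spouse of $u$ other than $v$ is a parent or spouse of $v$;
\item no proper discriminating path for $u$ ends at $v$.
\end{enumerate}
Then switching the mark at $u$ on this edge gives an equivalent MAG.
\end{lem}

\begin{proof}
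Without undirected edges, this is Theorem~3 of \citet{tian2005}; see also \citet{zhang2005}. In general, let $U=\Un(H)$ and replace $H[U]$ by a complete DAG. Nodes outside $U$ keep their parents, spouses and descendants. A node of $U$ can now be a collider only between two of its parents in $U$. This creates no inducing path between nonadjacent nodes and no proper discriminating path for $u$, so Tian's theorem applies.

Switch the mark and restore $H[U]$. The graph remains ancestral. It remains maximal, because an interior node of an inducing path has no descendant in $U$, so the ends of that path are not both in $U$.

For equivalence, we apply F4 to the triples $\langle v,u,y\rangle$, the only ones that can change status. If the triple is unshielded, $uy$ has a tail at $u$ by hypothesis~2. If it ends a proper discriminating path at $y$, then $v\to y$, and the graph with $u\to v$ shows that $uy$ has a tail at $u$. In both cases $u$ is a noncollider in both graphs.
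\end{proof}

\begin{lem}\label{lem:fixed}
The following hold in any MAG.
\begin{enumerate}
\item[(a)] If $w$ is a collider on a discriminating path for $w$, its two arrowheads on that path are fixed.
\item[(b)] Let $q_i$ be an interior node of a collider path $\langle q_0,\dots,q_{m+1}\rangle$. Either its two arrowheads on the path are fixed, or it has a \emph{bypass}. A bypass is an edge $q_l\sto q_{i+1}$ with $l<i$, or an edge $q_{i-1}q_l$ with $l>i$, whose substitution leaves a collider path.
\end{enumerate}
\end{lem}

\begin{proof}
(a) In any equivalent MAG, F2 and F4 show that $\Ant(x,y)$ contains both neighbours of $w$ on the path, but not $w$. So $w$ is anterior to neither neighbour.

(b) If $q_{i-1}$ and $q_{i+1}$ are nonadjacent, apply (a). If they are joined by an undirected edge, they are the endpoints and that edge is a bypass. Otherwise, by symmetry, assume $q_{i-1}\sto q_{i+1}$. Take the largest $l<i$ such that $l=0$ or $q_l$ is not a parent of $q_{i+1}$.

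If $q_l$ is not adjacent to $q_{i+1}$, the subpath between them is discriminating for $q_i$, and (a) applies. If it is adjacent, the edge is into $q_{i+1}$. For $l<i-1$, this is because $q_l\sto q_{l+1}\to q_{i+1}$ prevents $q_{i+1}$ from being anterior to $q_l$. So $l=0$ or $q_l\bi q_{i+1}$, and the edge is a bypass.
\end{proof}

\begin{lem}\label{lem:hull}
Let $H$ be a member.
\begin{enumerate}
\item[(a)] The set $\hull X$ is the least prefix containing $X$, and it lies in $\Ant_H(X)\cup\Un(H)$. A path inside $\hull X$ that meets $\Ant_H(X)$ lies in $\Ant_H(X)$.
\item[(b)] For every prefix $S$ there is a member $H^S$ in which $S$ is anterior and $H^S[S]=H[S]$. It has no undirected edge if $H$ has none.
\end{enumerate}
\end{lem}

\begin{proof}
(a) A node that is free in a set stays free in the subsets that contain it. Suppose that a prefix contains $X$ but not $\hull X$. The first node of $\hull X$ deleted on the way to that prefix is outside $X$ and is free in $\hull X$, a contradiction.

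The set $\Ant_H(X)\cup\Un(H)$ is a prefix. Indeed, if the other nodes are deleted with children before parents, each has only arrowheads toward the remaining set. The last claim holds because a node of $\Un(H)$ is anterior to all its neighbours.

(b) We follow the deletions that produce $S$. For the current set $W$, we maintain a member $J$ with $J[W]=H[W]$ and the following property.
\begin{quote}
$(*)$ Every edge between $x\notin W$ and $w\in W$ has an arrowhead at $x$. It has an arrowhead at $w$ only if that arrowhead is fixed.
\end{quote}
In particular, $W$ is anterior in $J$. Initially $J=H$. Let $v$ be free in $W$. We establish $(*)$ for $W\setminus\{v\}$ by changing only edges between $v$ and $W$.

\emph{Step 1: undirected edges at $v$.} Their other ends lie in $W$, and they are pairwise adjacent because $v$ is free. Direct all these edges into $v$. The graph remains ancestral, and nodes that had arrowheads keep their descendants. The only new colliders are shielded triples $u\to v\leftarrow u'$ in which $u$ and $u'$ carry no arrowheads. Such a triple neither lies on an inducing path between nonadjacent nodes nor ends a discriminating path. By F2 and F4, the result is a member.

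\emph{Step 2: children of $v$ in $W$.} While there are any, let $c$ be the first in a topological order. We check that Lemma~\ref{lem:flip} allows $v\to c$ to be changed to $v\bi c$. A longer directed path from $v$ to $c$ would lie in $W$ and pass through an earlier child, so hypothesis~1 holds.

Every $p$ with $p\sto v$ is adjacent to $c$. Otherwise $\langle p,v,c\rangle$ is an unshielded noncollider, so $p\notin W$. Then the arrowhead at $v$ is fixed by $(*)$, and hence so is the tail of $v\to c$, contradicting freeness. Ancestrality now gives hypothesis~2.

For hypothesis~3, suppose that $\langle x,q_1,\dots,q_m,v,c\rangle$ is a shortest proper discriminating path for $v$ that ends at $c$. The $q_i$ are parents of $c$, so they lie in $W$. We claim that their arrowheads on the collider path from $x$ to $v$ are fixed. By minimality, a bypass can only be an edge $xv$. This edge is not into $v$, since $x$ is not adjacent to $c$. By Lemma~\ref{lem:fixed}(b), only $q_1$ remains to be treated, and only when $x$ is adjacent to $v$. In that case $x\notin W$ by freeness, so the arrowhead of $x\sto q_1$ is fixed. If the other arrowhead at $q_1$ were not fixed, F5 would give $x\sto q_2$, where $q_2=v$ if $m=1$. We have excluded such a bypass, so the claim holds.

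Now take any member. By induction on $i$, the path $\langle x,q_1,\dots,q_i,c\rangle$ is discriminating for $q_i$ in that member. Since $q_i$ lies in every separator of $x,c$, it is a noncollider on this path, so $q_i\to c$. In the same way, $v$ is a noncollider between $q_m$ and $c$, so $v\in\Ant(c)$. Thus the tail of $v\to c$ is fixed, again contradicting freeness.

\emph{Step 3: spouses of $v$ in $W$.} All edges between $W$ and $v$ now have an arrowhead at $v$. While some $u\in W$ has an edge $u\bi v$ whose arrowhead at $u$ is not fixed, take the first such $u$ in a topological order. We check that the edge can be changed to $u\to v$.

Hypothesis~1 follows from ancestrality. On a proper discriminating path for $u$ that ends at $v$, the node $u$ would then be a collider, so Lemma~\ref{lem:fixed}(a) gives hypothesis~3. For hypothesis~2, let $p\sto u$ with $p\ne v$. Then $p$ is adjacent to $v$, since unshielded colliders are fixed. Moreover $p\sto v$: for $p\in W$ this was just arranged, and for $p\notin W$ it follows from $(*)$ and F5.

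It remains to exclude $p\to u$ together with $p\bi v$. Here $p\in W$, so the arrowhead at $p$ is fixed by the choice of $u$. If the tail of $p\to u$ is not fixed, F5 fixes the arrowhead of $v\sto u$. If that tail is fixed, then in every member $p$ is anterior to $u$ but not to $v$, which fixes the same arrowhead. Both cases contradict the choice of $u$.

After Step 3, property $(*)$ holds for $W\setminus\{v\}$.
\end{proof}

Part (b) has two consequences. By F2, a pair in a prefix that is nonadjacent in $G$ is separated, in every member, by a subset of that prefix. Also, $\Gamma$ does not depend on the member used to define it. Indeed, $S\setminus\{b\}$ is a prefix, so $u$ and $v$ are adjacent in $\Gamma$ exactly when $S\setminus\{b,u,v\}$ fails to separate them.

Call a consistent model \emph{local} for $\tau=(a,b\mid Z)$ if $\tau$ holds in it, the hull $S$ of $\tau$ is anterior in it, and each of its missing edges lies in $S$ and is separated by $Z$.

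\begin{lem}\label{lem:local}
If $K$ is consistent and $\tau\in\New(K)$, there is a model $K'$, local for $\tau$, with $\New(K')\subseteq\New(K)$.
\end{lem}

\begin{proof}
Put $H=K_\C$ and $L=K_{\C\cup\{Z\}}$. Let $F$ be the set of edges of $H[S]$ that $L$ lacks, so $ab\in F$. Every nonadjacent pair of $L[S]$ is separated in $L$ by a subset of $S$. By F3, $L[S]$ and $L$ agree on tests within $S$.

Let $K'=H^S-F$. Then $S$ is anterior in $K'$ and $K'[S]=L[S]$, so $K'$ also agrees with $L$ on tests within $S$. In particular, $Z$ separates each pair in $F$. The stored separators hold because $K'\subseteq H^S$. Hence $K'$ is a model.

Suppose that $Z'$ separates a pair of $F$ in $K'$. By F1, so does some $Z''\subseteq Z'\cap S$. Then $Z''$ separates the pair in $L$, and therefore in its subgraph $K$. Since $K$ is consistent, $Z''\notin\C$, so $Z'\notin\C$. If $|Z'|=r$, it follows that $Z''=Z'$. Thus $K'$ is consistent and $\New(K')\subseteq\New(K)$.
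\end{proof}

\begin{lem}\label{lem:shape}
Let $K$ be local for $\tau=(a,b\mid Z)$, with hull $S$, and put $H=K_\C$.
\begin{enumerate}
\item[(a)] If $\tau$ is not regular, every edge of $H[S]$ is undirected.
\item[(b)] Suppose that $b$ is free in $S$, that $a$ is not, and that every missing edge of $K$ contains $b$. Then $K(\tau)$ exists and is consistent, and
\[
\New(K(\tau))=\{(t,b\mid Z'): t\in T,\ Z'\text{ a minimum $t$--$b$ cut of }\Gamma^+\}\subseteq\New(K).
\]
\end{enumerate}
\end{lem}

\begin{proof}
No proper subset of $Z$ separates $a$ from $b$, so $Z\subseteq\Ant(a,b)$. By Lemma~\ref{lem:hull}(a), $S\subseteq\Ant(a,b)\cup\Un(H)$.

Suppose that $a$ is not free in $S$. Then $a$ has a tail in $H$ toward some $u\in S$. If $u\notin\Ant(b)$, then $u\in\Ant(a)\cup\Un(H)$, which forces $a\in\Un(H)$. In either case $a\in\Ant(b)$. If $b$ is not free either, then $a$ and $b$ are anterior to each other, and $S\subseteq\Un(H)$. This proves (a).

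In (b) we have $a\in\Ant(b)$. By Lemma~\ref{lem:hull}(a), every path in $S$ that ends at $b$ lies in $\Ant(b)$. In particular, its last edge $ub$ has a tail at $u$. The graphs $K$ and $H$ coincide on $S\setminus\{b\}$, where each $t\in T$ is joined to $a$ by a path with no tail at $Z$. If $tb$ were in $K$, it would complete a $Z$-open path from $a$ to $b$. Hence
\[
K\subseteq H-F(\tau)\subseteq H,
\]
and all three graphs have the same anterior relation.

Let $t\in T$ and $Z'\subseteq S\setminus\{t,b\}$. A $Z'$-open $t$--$b$ path in $H-F(\tau)$ is exactly a path in $S\setminus\{b\}$ with no tail at $Z'$, leading to a neighbour $u\notin T\cup Z'$ of $b$, followed by $ub$. So $Z'$ separates $t$ from $b$ if and only if it is a $t$--$b$ cut of $\Gamma^+$. The set $Z$ is such a cut for every $t\in T$. Therefore $H-F(\tau)$ is a MAG and serves as $K(\tau)$. The sandwich rule gives consistency and the inclusion. By consistency, no cut has fewer than $r$ nodes, and every separator of $t,b$ of size $r$ lies in $\Ant(t,b)\subseteq S$.
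\end{proof}

\begin{thm}\label{thm:criterion}
The following hold in every state.
\begin{enumerate}
\item[(a)] A regular test $\tau$ lies in at most one atom, namely $\New(K(\tau))$. It lies in an atom if and only if it passes. This is decidable in time polynomial in $n$, with an exponent independent of $r$.
\item[(b)] An atom that contains a nonregular test $(a,b\mid Z)$ equals $\New(K(F_X,Z))$ for one of the sets $X$ considered by \textsc{Select}.
\item[(c)] Without selection bias, every test in an atom is regular. The atoms are then pairwise disjoint, and the least number of edge tests that confirm $\pag$ equals the number of atoms.
\end{enumerate}
\end{thm}

\begin{proof}
\emph{The structure of an atom.} Let $\mathcal A$ be an atom, and let $\tau=(a,b\mid Z)\in\mathcal A$ have hull $S$. By Lemma~\ref{lem:local} and minimality, $\mathcal A=\New(K)$ for a model $K$ that is local for $\tau$. Every test of $\New(K)$ lies within $S$, so its hull is contained in $S$. Since $\tau$ was arbitrary, all tests of $\mathcal A$ have the same hull.

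Suppose that $b$ is free in $S$. Then every missing edge $uv$ of $K$ contains $b$, for otherwise $(u,v\mid Z)\in\mathcal A$ would lie in the smaller prefix $S\setminus\{b\}$. If $a$ is also free, the only missing edge is $ab$, and $K$ serves as $K(\tau)$. If $a$ is not free, Lemma~\ref{lem:shape}(b) and minimality give $\mathcal A=\New(K(\tau))$. This proves the first claim of (a).

Suppose that $\tau$ is not regular. Then $K_\C[S]$ is undirected by Lemma~\ref{lem:shape}(a). This is impossible without selection bias, which proves (c). With selection bias, let $X$ be the component of $a$ in $K[S]-Z$. The graph $K_\C-F_X$ contains $K$, and $Z$ separates its missing edges. The sandwich rule and minimality give (b).

It remains to show that, under C1, the set $\New(K(\tau))$ is an atom if and only if C2 and C3 hold.

\emph{One missing edge.} Let $|F(\tau)|=1$, and take an atom inside $\New(K(\tau))$. A local model for this atom lacks only $ab$, and it shares a separator of $a,b$ with $K(\tau)$. By F4 the two models are equivalent, so the atom is all of $\New(K(\tau))$.

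\emph{Several missing edges.} Let $|F(\tau)|>1$. Lemma~\ref{lem:local}, applied to $K(\tau)$, gives a local model whose missing edges all contain $b$. So $\New(K(\tau))$ is described by Lemma~\ref{lem:shape}(b).

Suppose that it is an atom. Each of its tests $\tau'=(t,b\mid Z')$ has hull $S$, and taking $Z'=Z$ gives C2. Each $\tau'$ is regular and $\New(K(\tau'))=\New(K(\tau))$, so $F(\tau')=F(\tau)$. As this set has several edges, $T$ lies in the component of $t$ in $\Gamma-Z'$. This gives C3.

Conversely, assume C2 and C3. Let $\tau'=(t,b\mid Z')$ belong to an atom inside $\New(K(\tau))$, and let $S'\subseteq S$ be its hull. By C3, $Z'$ separates every pair of $F(\tau)$ in $K(\tau)$. So F3 applies to $K(\tau)$ and $S'$. The set $Z\cap S'$ separates $t$ from $b$ in the induced subgraph on $S'$, and hence in $K(\tau)$. Consistency forces $Z\subseteq S'$, and C2 gives $S'=S$.

The node $t$ is not free in $S$, by C2 applied to another node of $T$. So C3 gives $F(\tau')\supseteq F(\tau)$. The reverse inclusion holds because $\New(K(\tau'))\subseteq\New(K(\tau))$. The two models thus have the same skeleton and share the separator $Z'$ for their missing edges. They are equivalent, so $\New(K(\tau))$ is an atom.

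\emph{Running time.} Hulls are computed greedily, and C1 is checked by F5 and Lemma~\ref{lem:closure}. For C3, one maximum flow per $t$ suffices. It yields the minimum cut closest to $t$, whose component of $t$ is contained in that of every other minimum cut.
\end{proof}

\begin{thm}\label{thm:correct}
In either setting, Algorithm~\ref{alg} returns the $r$-representing PAG. Every PAG computed along the way entails only separations and anterior relations that are true in $M$.
\end{thm}

\begin{proof}
Lines~\ref{ln:sweep} and~\ref{ln:add} keep $G$ equal to the skeleton of $M_\C$, so the second claim follows from Lemma~\ref{lem:closure}. By Theorem~\ref{thm:criterion}, the output of \textsc{Select} meets every atom. If $\New(M)\ne\emptyset$, it contains an atom, so some selected test holds and an edge is removed. The loop therefore ends, and it ends with $\New(M)=\emptyset$.
\end{proof}

\subsection{Complexity and Efficiency Analysis}

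Fix the input PAG of iteration $r$. We compare with algorithms that may be randomized and tailored to this PAG. They may test any two sets of variables, adjacent or not, given at most $r$ variables. Tests of order less than $r$ are free. On every model consistent with the input, they must output the skeleton of its $r$-representing PAG with probability at least $2/3$. Let $\OPT$ be the infimum, over such algorithms, of the expected number of order-$r$ tests on the worst consistent model.

A test on a nonadjacent pair can rule out several atoms at once. The next lemma limits this gain.

\begin{lem}\label{lem:replace}
Let $(x,y\mid Z)$ be an order-$r$ test that fails in the members. There are fewer than $n$ edge tests, all with conditioning set $Z$, such that one of them holds in every consistent model in which $(x,y\mid Z)$ holds.
\end{lem}

\begin{proof}
Let $S$ be the hull of the test, and let $H$ be a member in which $S$ is anterior. Take a shortest $x$--$y$ path $\pi$ in $H[S]$ with no tail at $Z$. Each maximal run of $Z$-nodes on $\pi$, together with its two neighbours, is a collider path without a bypass. By Lemma~\ref{lem:fixed}(b), the arrowheads of $\pi$ at $Z$ are fixed. With Lemma~\ref{lem:hull}(a), this shows that $\pi$ is $Z$-open in every member.

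If the test holds in a consistent $K$, it holds in $K_{\C\cup\{Z\}}$. This graph is a subgraph of the member $K_\C$ and has the same anterior relation, so it lacks an edge of $\pi$. That edge is separated by $Z$ in $K$.
\end{proof}

\begin{thm}\label{thm:opt}
Suppose that iteration $r$ of Algorithm~\ref{alg} removes $e$ edges and runs $N$ tests.
\begin{enumerate}
\item[(a)] Without selection bias, if $e=0$, then $N$ is the number of atoms. Every error-free algorithm of the above kind whose order-$r$ tests are edge tests runs at least $N$ of them on the same model.
\item[(b)] Without selection bias, $N\le 3n(e+1)\,\OPT+en^2$, and the running time is $n^{r+O(1)}$.
\item[(c)] With selection bias, $N\le O(n^2)(e+1)\,\OPT+en^2$, and the running time is $2^{O(n)}$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) By Theorem~\ref{thm:criterion} and F4, the groups formed by \textsc{Select} are exactly the atoms. There is one pass, and every edge test fails in $M$. If a competitor misses the atom $\New(K(\tau))$, it receives the same answers from $M$ and from $K(\tau)$. It then errs on one of them.

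(b) and (c). There are at most $e+1$ passes, and line~\ref{ln:sweep} is executed at most $e$ times. Consider the state at the start of a pass. Its consistent models, including $H=M_\C$, are also consistent with the input. Run a competitor of worst-case expected cost $c$ on $H$.

A consistent $K$ with $\New(K)\ne\emptyset$ requires a different output from $H$. So, with probability at least $1/3$, the run contains a test on which $H$ and $K$ differ. By Lemma~\ref{lem:closure}, such a test has order $r$, fails in $H$ and holds in $K$.

Replace each failing order-$r$ test of the run by the edge tests of Lemma~\ref{lem:replace}. For a test between two sets, first choose a pair from them that is connected in $H$. Give each edge test a weight equal to three times the probability that it appears. Every nonempty $\New(K)$ then has weight at least $1$, and the total weight is at most $3nc$.

Without selection bias, the atoms are disjoint, so there are at most $3nc$ of them. With selection bias, \textsc{Select} lists $2^{O(n)}$ sets. A greedy hitting set of $m$ sets has size at most $1+\ln m$ times the total weight of any such weighting \citep{lovasz1975}, which here is $O(n^2)c$. The time bounds follow by enumeration.
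\end{proof}

Since $e<n^2$, parts (b) and (c) give the factors $O(n^3)$ and $O(n^4)$. Part (a) applies, in particular, to every iteration after the true PAG has been reached.

\section{Evaluation on Explicit Graphs}\label{sec:eval}

The comparisons in this section are analytical. We report no simulations.

\subsection{An Exponential Saving over ICD}

\begin{prp}
There is a DAG of in-degree two on which ICD runs $2^{n-2}-O(n^2)$ tests on a single edge after iteration $2$, while Algorithm~\ref{alg} without selection bias runs no test after iteration $2$.
\end{prp}

\begin{proof}
Take a directed path $\ell_1\to\dots\to\ell_{n-1}$ and a common parent $h$ of all its nodes. The true PAG is reached in iteration $2$. It has only circles, because the skeleton is chordal and there is no unshielded collider. Each $\ell_j$ with $j>1$ is a neighbour and a possible ancestor of $h$, and lies on a path between $h$ and $\ell_1$. So for every $r\ge3$, ICD tests the edge $h\ell_1$ given each $r$-subset of these $n-2$ nodes.

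Here a node is free exactly when its remaining neighbours are pairwise adjacent. A hull of at least five nodes therefore consists of $h$ and an interval of the path, and its only free nodes are the two nonadjacent ends of the interval. In a regular test with $r\ge3$, the node $b$ is such an end, $a$ is not free, and $b$ has at most one neighbour in $\Gamma^+$. If the test lay in an atom, Lemma~\ref{lem:shape}(b) would make $Z$ a minimum cut, of size at most one. Hence there are no atoms.
\end{proof}

This example also shows that the $O(n^{2k})$ bound for in-degree $k$ stated by \citet{rohekar2020} does not hold for ICD.

\subsection{Limits on Further Improvement}

Theorem~\ref{thm:opt} saves tests but still enumerates candidates. When edges are removed, it compares with the worst consistent model rather than with $M$ itself. With selection bias, it uses no efficient criterion. Each restriction has a reason. Below, an \emph{anytime algorithm} is one that, for every $r$, outputs the $r$-representing PAG before running any test of higher order.

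\begin{thm}\label{thm:limits}
Let $r$ be part of the input in (a) and (c).
\begin{enumerate}
\item[(a)] Without selection bias, deciding whether a state has an atom is NP-complete. So, unless $\mathrm P=\mathrm{NP}$, no step that satisfies Theorem~\ref{thm:opt}(a) runs in time polynomial in $n$ and its number of tests.
\item[(b)] For each $k\ge5$ there is a family of models without selection bias, on $n=\Theta(k^3)$ nodes, with the following property. For each model of the family, some anytime algorithm completes iterations $0,\dots,k$ on it with $O(n^6)$ tests. Yet every deterministic anytime algorithm needs $n^{\Omega(k)}$ tests to do so on some model of the family.
\item[(c)] With selection bias, deciding whether a given test lies in an atom is NP-hard.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Membership in NP follows from Theorem~\ref{thm:criterion}. We reduce from Exact Cover by 3-Sets \citep{garey1979}. Let $\mathcal D$ be a family of distinct triples on $3k$ elements, and let $5\le r\le k$. Build a MAG $H$ as follows.
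\begin{itemize}
\item Each element $i$ has a five-node gadget, with edges $y_i\to w_i\leftarrow y_i'$ and $w_i\to u_i\leftarrow x_i$.
\item The \emph{top} nodes are $b$ and the triples $d\in\mathcal D$. They are pairwise joined by bidirected edges.
\item Each $w_i$ is a parent of every top node. Each $u_i$ is a parent of $b$ and of the triples that contain $i$.
\end{itemize}
Unshielded triples fix all edges out of $w_i$ and $u_i$, all edges $d\bi d'$, and all arrowheads at $b$. So, in any member, the only directed edges between top nodes are of the form $d\to b$.

We use the following observation about any MAG contained in a member. Suppose that a gadget node $v$ is not adjacent to $s$, and that $\Ant(v,s)$ contains no top node other than $s$. Then, by F1 and F2, the other nodes of the gadget of $v$ in $\Ant(v,s)$ separate the pair. There are at most four of them. In particular, $H$ is its own closure at order $r-1$, and it defines a state.

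\emph{Claim.} If $K$ is consistent and $(s,t\mid Z)\in\New(K)$, then $r=k$, the set $Z$ is an exact cover, and $Z$ is the set $D$ of triples that are parents of $b$ in $K_\C$.

Work in $L=K_{\C\cup\{Z\}}$. Every missing edge of $L$ contains $b$, by the observation and because two triples have $3k>r$ common parents. So let $t=b$. Since $L$ and $K_\C$ have the same ancestor relation, $L$ contains $d\to b$ for each $d\in D$, and $u_j\to b$ for each element $j$ not covered by $D$.

If $D=\emptyset$, the observation shows that $s$ is a triple. The paths $s\leftarrow w_j\to u_j\to b$ then force $|Z|\ge3k$, which is false. Hence $D\ne\emptyset$. The node $s$ is some $w_i$, a covered $u_i$, or a triple outside $D$. In each case $s\sto d_0$ for some $d_0\in D$. Consider the paths
\[
s\sto d_0\to b,\qquad s\sto d_0\bi d\to b,\qquad s\sto d_0\leftarrow w_j\to u_j\to b,
\]
for $d\in D\setminus\{d_0\}$ and uncovered $j$, where the last path starts at $w_j$ if $s=w_j$. They force $Z$ to contain $D$ and a node from each uncovered gadget. Thus
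\[
k\ge r\ge |D|+(\text{number of uncovered elements})\ge 3k-2|D|.
\]
This gives $|D|=k=r$, with no element uncovered, and proves the claim.

Conversely, let $r=k$ and let $D$ be an exact cover. Change $d\bi b$ to $d\to b$ for each $d\in D$ in turn. Lemma~\ref{lem:flip} applies. For its third hypothesis, the first collider of a proper discriminating path would be some $w_i$ or $u_i$, which has no spouse and is not a child of $d$. Now delete all edges between the gadgets and $b$, and call the result $K^D$. The set $D$ separates every deleted pair. By the first two kinds of path above, every separator of such a pair contains $D$. So $K^D$ is consistent and $\New(K^D)\ne\emptyset$.

A step that satisfies Theorem~\ref{thm:opt}(a) runs no test on $H$ exactly when there is no atom. Simulating it for polynomial time would therefore decide the problem.

(b) Let $\mathcal D$ contain all triples, and take the models $K^D$. There are at least $(k!)^2=n^{\Omega(k)}$ of them. By the claim and Lemma~\ref{lem:replace}, $K^D$ differs from $H$, at order at most $k$, only on tests with conditioning set $D$. On $H$, a correct deterministic algorithm must therefore condition on every exact cover. Let $D$ be the one that it reaches last. Its run on $K^D$ is identical up to that point, which gives the lower bound.

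For the upper bound, fix $D$. Run all $O(n^6)$ tests of order at most four. Then use Algorithm~\ref{alg}, but begin iteration $k$ by executing lines~\ref{ln:sweep} and~\ref{ln:add} with $Z=D$. This algorithm is correct on all models. On $K^D$, the claim shows that iterations $5,\dots,k-1$ have no atoms. It also shows that all new tests of a consistent model share one conditioning set, so no atom remains once $D$ has been added to $\C$.

(c) We reduce from Set Splitting for triples \citep{garey1979}: given $r\ge7$ triples, two-colour their elements so that no triple is monochromatic. Add two elements $\alpha,\beta$ that lie in no triple. Build an undirected graph $H$ as follows.
\begin{itemize}
\item Each element has a group of $2r$ nodes, two reserved for each triple. All groups together form a clique $Q$.
\item Consecutive nodes of a group are also joined by a path with two new interior nodes.
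\item Triple $j$ has a node $z_j$, adjacent to the six nodes reserved for $j$ in the groups of its elements.
\end{itemize}
Nodes outside $Q$ have degree at most $6<r$, so $H$ is its own closure at order $r-1$. Let $Z=\{z_1,\dots,z_r\}$ and $\tau=(a,b\mid Z)$, where $a$ and $b$ lie in the groups of $\alpha$ and $\beta$.

Let $K$ be consistent, and suppose that $Z$ separates two nodes of $Q$ in $K$. The added paths form chordless four-cycles of noncolliders. These are undirected in every member, because one arrowhead would propagate to a directed cycle. Since $Z$ is anterior to the separated pair, $K_\C$ is entirely undirected, and so is $K$. By consistency, $K$ keeps every edge at a node outside $Q$. Each group therefore lies in one component of $K-Z$.

If $\tau$ holds in such a $K$, each $z_j$ has neighbours in the components of both $a$ and $b$. Otherwise a smaller set would separate them. Membership in the component of $a$ is then a valid colouring.

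Conversely, take a valid colouring in which $\alpha$ and $\beta$ differ, and delete from $H$ the edges of $Q$ between the two colours. For each $j$, a separator of a deleted pair must contain $z_j$ or at least two of its neighbours. So $Z$ is the only such separator of size at most $r$. The resulting model is consistent, and its new tests are the edges of this cut of $Q$, given $Z$. If one of these tests holds in another consistent model, that model is undirected, so $Z$ separates all edges of some cut of $Q$ in it. No cut of a clique properly contains another nonempty cut. Hence these tests form an atom, and it contains $\tau$.
\end{proof}

\section{Conclusions}

With latent confounders and no selection bias, the pruning of conditioning sets in an iteration has an exact endpoint. The edge tests that matter form disjoint atoms, each recognizable from the current PAG, and one test per atom is necessary and sufficient to confirm that PAG. Repeating this confirmation gives a step whose number of tests is within a polynomial factor of the optimum for every input graph, up to an additive $O(n^4)$. The same kind of guarantee holds with selection bias if exponential computation is allowed.

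All results assume a perfect oracle. With finite data, tests in one atom may differ in power, and the choice among them remains to be studied. We also do not know how far the factor $n(e+1)$ in Theorem~\ref{thm:opt} can be reduced, or whether the guarantee with selection bias can be attained in time $n^{O(r)}$.

\end{document}
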